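# On the Deductive Power of Satisfaction-based Probabilistic Hoare Logic With Finite Assertions

Claude

*Autonomous unpublished manuscript*

## Abstract

Satisfaction-based probabilistic Hoare logic (PHL) specifies randomized programs by formulas that compare finitely many probabilities. The relative completeness proof of Sun, Su, Bian and Cui leaves this language at loops, where it uses infinite series. This paper determines what can be proved without leaving it. We consider the usual compositional rules with finite closed loop invariants, an oracle for implications, and programs whose loops terminate almost surely from every state.

The answer is a game. A demon proposes a run of the program. A prover may challenge one of its coin tosses, which is then performed honestly, and the demon proposes a new continuation. A strict upper bound on an output probability is derivable exactly when the prover can enforce such a bound with a number of challenges independent of the input. The characterization extends to triples without free variables that have a closed precondition and an open postcondition. Hence the derivability of some bound below 1 does not depend on the biases of the coins, and the weak law of large numbers for a coin-tossing loop is not derivable. For a fixed number $n$ of tosses, an invariant for this law must distinguish $\Theta(n)$ classes of states. The number is $\Theta(\log n)$ if the assertion may change at every iteration.

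## 1 Introduction

**Probabilistic Hoare Logic.** In satisfaction-based PHL, an assertion is true or false of a distribution on program states. The approach goes back to Ramshaw [2]. Den Hartog and de Vink [3] and Chadha et al. [4] obtained completeness for loop-free programs. Sun, Su, Bian and Cui [1] treat loops in two stages: first a logic that regards every random choice as demonic, and then a logic whose assertions compare arithmetic combinations of probabilities $\mathbb P(\phi)$.

**Completeness With Loops.** The loop axiom of [1] contains an infinite series, which its grammar of real expressions does not generate. In general the series cannot be removed. A finite expression takes finitely many values on point masses, while the output probability of a loop may take infinitely many. Other completeness theorems also use richer assertions: arbitrary sets of distributions in Ellora [5], and arithmetically defined real-valued expectations in [6, 7]. A valid triple might nevertheless have a finite proof that avoids its weakest precondition. So we ask: *which triples have proofs that stay inside the finite grammar?*

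**Finite Abstractions and Martingales.** A finite assertion sees only a finite partition of the states. This links the question to predicate abstraction of probabilistic programs [8, 9]. Ndukwu and McIver [8] give a criterion for a particular abstraction to be exact, and Huth, Piterman and Wagner [10] prove completeness of finite abstractions for a fragment of PCTL. Our concern is what all finite proofs together can establish over infinitely many inputs. The descent arguments below adapt an idea of Bienvenu, Stephan and Teutsch [11], who show that integer-valued martingales do not enforce the law of large numbers. Our width bounds are akin to those for approximate counting by branching programs [12].

**Our Contribution.** We replace the loop and conditional axioms of [1] by standard rules from [3, 5], and require every assertion to be finite. Throughout, loops terminate almost surely from every state, and the triple to be proved has no free variables.

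1. We characterize all derivable triples by supermartingales with finitely many values (Theorem 2.8).
2. We characterize derivability by a game with boundedly many honest tosses, for closed preconditions and open postconditions (Theorem 3.3). With no honest toss, the game is the demonic logic of [1]. Thus finite probabilistic assertions add boundedly many trusted coins to demonic reasoning.
3. We determine, up to constant factors, how many classes of states a proof of the law of large numbers for $n$ tosses must distinguish (Theorem 4.2).

These results neither use nor contradict the completeness theorem of [1], which concerns infinite expressions.

Section 2 presents the logic and relates derivations to supermartingales. Section 3 introduces the game. Section 4 proves the quantitative bounds, and Section 5 concludes.

## 2 Probabilistic Hoare Logic with Finite Assertions

### 2.1 Commands

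A state assigns integers to finitely many program variables, and $\mathbb S$ is the set of states. A probabilistic state is a subdistribution on $\mathbb S$.

**Definition 2.1 (Commands).**
$$C::=\texttt{skip}\mid X\leftarrow E\mid X\sim\{a_1:z_1,\dots,a_n:z_n\}\mid C;C\mid \texttt{if }B\texttt{ then }C\texttt{ else }C\mid\texttt{while }B\texttt{ do }C.$$
Expressions $E$ are integer polynomials in the program variables, and guards $B$ are Boolean combinations of comparisons of expressions. The probabilistic assignment gives $X$ the integer $z_i$ with probability $a_i>0$. The $z_i$ are distinct and $\sum a_i=1$.

We write $[\![C]\!]\mu$ for the output subdistribution on input $\mu$. A command is *lossless* if each of its loops terminates with probability 1 from every state. **All commands in this paper are lossless.**

A *configuration* is a pair $(K,S)$, where $K$ lists the commands still to be executed. One step acts on the head of the list:

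- `skip` or an assignment is executed and removed;
- $C_1;C_2$ is replaced by the two entries $C_1\cdot C_2$;
- a conditional is replaced by the branch that its guard selects;
- $W=\texttt{while }B\texttt{ do }D$ is replaced by $D\cdot W$ if $B$ holds, and removed otherwise.

Fix $C$. Let $L$ be the finite set of lists that arise from $C$ when both outcomes of every guard are allowed. The steps form a Markov chain on $\Omega=L\times\mathbb S$. We write $\mathsf Th(c)$ for the expected value of $h$ after one step from $c$.

A configuration is *terminal* if its list is empty, and is a *toss* if its head is a probabilistic assignment. A *run* from $c$ is a finite path of positive-probability steps from $c$ to a terminal configuration. By losslessness, every configuration has a run.

### 2.2 Finite Assertions

Deterministic formulas $\phi,\psi$ are first-order formulas of integer arithmetic over program variables and logical variables. We write $[\psi]$ for the indicator function of $\psi$.

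**Definition 2.2 (Assertions [1]).** With $a\in\mathbb R$ and $\mathfrak x$ a real variable,
$$r::=a\mid\mathfrak x\mid\mathbb P(\phi)\mid r+r\mid r-r\mid r\times r,\qquad \Phi::=r\le r\mid\neg\Phi\mid\Phi\wedge\Phi .$$
In a probabilistic state $\mu$, the term $\mathbb P(\phi)$ denotes the mass of the states satisfying $\phi$.

Fix an interpretation of the logical and real variables. The deterministic formulas in $\Phi$ partition $\mathbb S$ into finitely many nonempty *cells*. Their number $m$ is the *width* of $\Phi$. The truth of $\Phi$ depends only on the vector of cell masses, which lies in
$$\Delta_m=\{x\in\mathbb R^m: x\ge0,\ \textstyle\sum_i x_i\le1\}.$$
Let $|\Phi|\subseteq\Delta_m$ be the set of vectors at which $\Phi$ holds. We call $\Phi$ *closed* (*open*) if $|\Phi|$ is closed (open) in $\Delta_m$ under every interpretation.

A function on $\mathbb S$ or $\Omega$ is *definable* if it takes finitely many real values and its level sets are definable in arithmetic. For definable $f$ on $\mathbb S$, the finite sum $\mathbb Ef=\sum_a a\,\mathbb P(f=a)$ is a real expression.

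We use three derived constructs.

- $\Phi/B$ replaces each $\mathbb P(\phi)$ by $\mathbb P(\phi\wedge B)$. It says that the restriction of $\mu$ to $B$ satisfies $\Phi$.
- $\Phi_1\oplus\Phi_2$ says that $\mu=\mu_1+\mu_2$ with $\mu_i\models\Phi_i$.
- $\exists\mathfrak x.\Phi$ quantifies a real variable.

The last two are equivalent to assertions by Tarski's quantifier elimination for the real field [13]. For $\oplus$, one quantifies the masses that $\mu_1$ gives to the Boolean combinations of the deterministic formulas involved.

### 2.3 Proof System

A triple $\{\Phi\}C\{\Psi\}$ is valid if $\mu\models\Phi$ implies $[\![C]\!]\mu\models\Psi$ under every interpretation.

**Definition 2.3 (Proof system).** The relation $\vdash$ is generated by the following rules.

| Rule | Premises | Conclusion |
|---|---|---|
| ATOM | $A$ is `skip` or an assignment, and the conclusion is valid | $\{\Phi\}A\{\Psi\}$ |
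| SEQ | $\{\Phi\}C_1\{\Theta\}$, $\{\Theta\}C_2\{\Psi\}$ | $\{\Phi\}C_1;C_2\{\Psi\}$ |
| IF | $\{\Phi_i\}C_i\{\Psi_i\}$ for $i=1,2$ | $\{\Phi_1/B\wedge\Phi_2/\neg B\}\ \texttt{if }B\texttt{ then }C_1\texttt{ else }C_2\ \{\Psi_1\oplus\Psi_2\}$ |
| WHILE | $\{\Theta\}\ \texttt{if }B\texttt{ then }D\texttt{ else skip}\ \{\Theta\}$, $\Theta$ closed | $\{\Theta\}\ \texttt{while }B\texttt{ do }D\ \{\Theta\wedge\mathbb P(B)=0\}$ |
| CONS | $\models\Phi'\to\Phi$, $\{\Phi\}C\{\Psi\}$, $\models\Psi\to\Psi'$ | $\{\Phi'\}C\{\Psi'\}$ |
| JOIN | $\{\Phi_i\}C\{\Psi_i\}$ for $i=1,2$, and $*\in\{\wedge,\vee,\oplus\}$ | $\{\Phi_1*\Phi_2\}C\{\Psi_1*\Psi_2\}$ |
| EX | $\{\Phi\}C\{\Psi\}$, $\mathfrak x$ not in $\Psi$ | $\{\exists\mathfrak x.\Phi\}C\{\Psi\}$ |

WHILE is the single-invariant form of Ellora's rule for almost surely terminating loops. Termination is assumed and every valid implication is available, so neither can cause a failure of derivability.

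### 2.4 Certificates

**Definition 2.4 (Certificates).** Let $g:\mathbb S\to\mathbb R$ take finitely many values. A *certificate* for $g$ is a function $h:\Omega\to\mathbb R$ with finitely many values such that $h=g$ at terminal configurations and $h\ge\mathsf Th$ elsewhere. We put $h_K=h(K,\cdot)$. For nonempty $\alpha\subseteq\mathbb S$, we put $h[\alpha]=\max_{S\in\alpha}h(C,S)$.

A certificate is a bounded supermartingale, so it bounds the expected final value of $g$ from above. We first turn certificates into derivations.

**Lemma 2.5.** *Let $h$ be a definable certificate, $D\cdot K\in L$, and $r$ a real expression without $\mathbb P$. Then*
$$\vdash\{\mathbb Eh_{D\cdot K}\le r\}\ D\ \{\mathbb Eh_K\le r\}.$$
*Also, $\vdash\{\chi\}D\{\chi\}$ for every assertion $\chi$ without $\mathbb P$.*

*Proof.* We use induction on $D$, for all $r$ at once. Atomic commands follow from ATOM and $h\ge\mathsf Th$. Sequences follow from SEQ and CONS.

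For the other cases, suppose that $\vdash\{\mathbb Ef_i\le r\}D_i\{\mathbb Ef'\le r\}$ for $i=1,2$ and all $r$. Suppose also that $f\ge f_1$ on $B$ and $f\ge f_2$ on $\neg B$. Apply IF with the bounds $\mathfrak x$ and $r-\mathfrak x$, where $\mathfrak x$ is fresh. The resulting postcondition implies $\mathbb Ef'\le r$. If $\mathbb Ef\le r$, the resulting precondition holds for $\mathfrak x=\mathbb E([B]f_1)$. So CONS and EX give
$$\vdash\{\mathbb Ef\le r\}\ \texttt{if }B\texttt{ then }D_1\texttt{ else }D_2\ \{\mathbb Ef'\le r\}.$$
This settles conditionals.

For $W=\texttt{while }B\texttt{ do }D_1$, take $D_2=\texttt{skip}$, $f_1=h_{D_1\cdot W\cdot K}$ and $f=f_2=f'=h_{W\cdot K}$. The displayed triple is the premise of WHILE for the closed assertion $\mathbb Eh_{W\cdot K}\le r$. Since $h_{W\cdot K}\ge h_K$ on $\neg B$, CONS completes the case.

The last claim follows by induction too, because $\chi$ is closed and both $\chi/B$ and $\chi\oplus\chi$ are equivalent to $\chi$. ∎

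The converse needs a version of the classical policy improvement argument [14]. Consider a Markov chain $\mathsf T$ on a countable set, with a set of terminal points that is reachable from every point. Let $\Gamma$ be a finite partition in which the terminal set is a union of blocks. Assume that only finitely many vectors $(\mathsf T(c,\gamma))_{\gamma\in\Gamma}$ occur.

A *selection* $\sigma$ picks a point $\sigma(\gamma)$ in each nonterminal block $\gamma$. It induces the chain $\mathsf T_\sigma(\gamma,\gamma')=\mathsf T(\sigma(\gamma),\gamma')$ on $\Gamma$, with terminal blocks absorbing. We call $\sigma$ *proper* if this chain is absorbed almost surely from every block.

**Lemma 2.6.** *For every payoff $g$ on the terminal blocks, there is a proper selection whose expected final payoff $u$, read as a function on points, satisfies $u\ge\mathsf Tu$ at all nonterminal points.*

*Proof.* Select in each block a point nearest to the terminal set. Each nonterminal block then moves with positive probability to a nearer one, so this selection is proper. There are finitely many induced chains, so some proper $\sigma$ maximizes $\sum_\gamma u(\gamma)$.

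Suppose that $\mathsf Tu(c)>u(\gamma)$ for a nonterminal $c\in\gamma$. Let $\sigma'$ select $c$ in $\gamma$ and otherwise agree with $\sigma$. Then $\mathsf T_{\sigma'}u\ge u$, strictly at $\gamma$.

If $\sigma'$ were not proper, it would have a recurrent class of nonterminal blocks. This class would contain $\gamma$, since $\sigma$ is proper. But $\mathsf T_{\sigma'}u-u$ has mean zero under the stationary distribution of the class, a contradiction.

So $\sigma'$ is proper. Its payoff is $\lim_j\mathsf T_{\sigma'}^ju\ge\mathsf T_{\sigma'}u$, which contradicts maximality. ∎

From now on, $\Phi$ and $\Psi$ have no free variables. Their cells are $\alpha_1,\dots,\alpha_m$ and $\beta_1,\dots,\beta_q$, respectively. We identify $g\in\mathbb R^q$ with the function that equals $g_j$ on $\beta_j$.

**Lemma 2.7.** *If $\vdash\{\Phi\}C\{\Psi\}$, there are nonempty polytopes $R_1,\dots,R_m\subseteq\Delta_q$ such that:*

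1. *$\sum_ix_iR_i\subseteq|\Psi|$ for every $x\in|\Phi|$;*
2. *every $g\in\mathbb R^q$ has a definable certificate $h$ with $h[\alpha_i]\le\max_{y\in R_i}\langle y,g\rangle$ for all $i$.*

*Proof.* Fix a derivation, and fix values for its integer logical variables. Let $\Pi$ be the finite partition of $\mathbb S$ generated by the guards of $C$ and all deterministic formulas in the derivation. The idea is that the derivation cannot notice a state being moved within its cell of $\Pi$.

*Perturbations.* Let $J$ be a finite set. A *perturbation* of a command runs on pairs in $\mathbb S\times J$. Just before each occurrence of an assignment, deterministic or probabilistic, it applies a map that preserves the $J$-component and the cell of $\Pi$. The map may depend on the occurrence. Assertions are evaluated on the $\mathbb S$-marginal.

We claim that each triple of the derivation holds for every lossless perturbation of its command, for all values of the real variables. We use induction on the derivation.

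- (ATOM) The inserted map preserves all cell masses, and hence the precondition. The actual command then establishes the postcondition.
- (SEQ, CONS, EX, and JOIN for $\wedge,\vee$) These are immediate.
- (IF, and JOIN for $\oplus$) These follow from linearity. A splitting of the marginal lifts proportionally to a splitting of the subdistribution on pairs.
- (WHILE) The perturbation of the loop induces a lossless perturbation of the conditional in the premise. All iterates of that conditional preserve $\Theta$. By losslessness they converge in total variation to the output of the loop. The output satisfies $\mathbb P(B)=0$, and it satisfies $\Theta$ because $\Theta$ is closed.

With identity maps, the same induction proves soundness.

*The polytopes.* Partition $\Omega$ into the blocks $\{K\}\times\kappa$ with $K\in L$ and $\kappa\in\Pi$. Only finitely many transition vectors occur, since $C$ contains finitely many probabilities. Choose proper selections $\sigma_j$, $j\in J$, one for each chain induced by a proper selection.

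Let $\rho_{j,\kappa}\in\Delta_q$ be the final distribution over $\beta_1,\dots,\beta_q$ of the chain $\mathsf T_{\sigma_j}$ started in $\{C\}\times\kappa$. Define $R_i$ as the convex hull of the $\rho_{j,\kappa}$ with $\kappa\subseteq\alpha_i$. Lemma 2.6 gives (2), since a function constant on blocks is definable.

For (1), perturb $C$ as follows. Before an assignment, a pair with index $j$ moves to the state that $\sigma_j$ selects in the current block. Guards are constant on cells, so the current block evolves according to $\mathsf T_{\sigma_j}$. In particular, the perturbation is lossless.

Let $x\in|\Phi|$ and $y\in\sum_ix_iR_i$. Write
$$y=\sum_{j,\kappa}\lambda_{j,\kappa}\,\rho_{j,\kappa},\qquad \lambda_{j,\kappa}\ge0,\qquad\sum_{j}\sum_{\kappa\subseteq\alpha_i}\lambda_{j,\kappa}=x_i .$$
Put mass $\lambda_{j,\kappa}$ on a pair $(S,j)$ with $S\in\kappa$. This input satisfies $\Phi$, and its output has cell masses $y$. By the claim, $y\in|\Psi|$. ∎

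Any further rule that is sound for lossless perturbations can be added without affecting this proof.

**Theorem 2.8.** *Let $C$ be lossless and let $\Phi,\Psi$ have no free variables. Then $\vdash\{\Phi\}C\{\Psi\}$ if and only if there are finitely many $g^l\in\mathbb R^q$, with definable certificates $h^l$, such that for all $x\in|\Phi|$ and $y\in\Delta_q$,*
$$\Big(\langle y,g^l\rangle\le\sum_ix_i\,h^l[\alpha_i]\ \text{ for all }l\Big)\ \Longrightarrow\ y\in|\Psi|.$$

*Proof.* ($\Leftarrow$) Let $\chi$ be an assertion without $\mathbb P$ saying that $(\mathfrak x_1,\dots,\mathfrak x_m)\in|\Phi|$. Put $r_l=\sum_i\mathfrak x_ih^l[\alpha_i]$. Lemma 2.5 and JOIN give
$$\vdash\Big\{\chi\wedge\bigwedge_l\mathbb Eh^l_C\le r_l\Big\}\ C\ \Big\{\chi\wedge\bigwedge_l\mathbb Eg^l\le r_l\Big\}.$$
The postcondition implies $\Psi$ by hypothesis. If $\Phi$ holds, the precondition holds for $\mathfrak x_i=\mathbb P(\alpha_i)$. Apply CONS and EX.

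($\Rightarrow$) Take the polytopes of Lemma 2.7. The cone
$$Z=\{(x,y):x\ge0,\ y\in\textstyle\sum_ix_iR_i\}$$
is generated by the finitely many pairs $(e_i,\rho)$ with $\rho$ a vertex of $R_i$. Hence it is defined by finitely many linear inequalities $\langle y,g^l\rangle\le\sum_ib_i^lx_i$.

Evaluating at the generators gives $b^l_i\ge\max_{\rho\in R_i}\langle\rho,g^l\rangle$. By Lemma 2.7(2), $g^l$ has a definable certificate with $h^l[\alpha_i]\le b_i^l$ for all $i$. If $x\in|\Phi|$ and $y$ satisfy the inequalities in the theorem, then $(x,y)\in Z$. Lemma 2.7(1) gives $y\in|\Psi|$. ∎

Below, $\phi$ and $\psi$ have no free logical variables, and $\phi$ is satisfiable.

**Corollary 2.9.** *For $\lhd\in\{<,\le\}$, the triple $\{\mathbb P(\phi)=1\}\,C\,\{\mathbb P(\psi)\lhd p\}$ is derivable if and only if $[\psi]$ has a definable certificate $h$ with $h[\phi]\lhd p$.*

*Proof.* For one direction, use Lemma 2.5 with $r=h[\phi]$. For the other, use Lemma 2.7 with $g=[\psi]$ and $x$ the unit vector of the cell $\phi$. ∎

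## 3 Derivability as a Game

Certificates may use any finite set of values, so it is not yet clear what they can achieve. This section shows that a single explicit sequence of certificates approximates the best of them.

### 3.1 The Challenge Game

**Definition 3.1 (Challenge game).** Fix a payoff $g:\mathbb S\to\mathbb R$ with finitely many values. A position consists of a configuration $c$ and a number $k$ of remaining challenges. Demon proposes a run $\pi$ from $c$, and Prover has two options.

- She *accepts*, and pays the value $g(\pi)$ of $g$ at the final state.
- If $k>0$, she *challenges* a toss $d$ on $\pi$. The toss is performed with its true probabilities, and play continues from the resulting configuration with $k-1$ challenges.

Prover minimizes the expected payment and Demon maximizes it.

There are at most $k+1$ rounds. By backward induction, the value $V_k=V_k^g$ is given by
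$$V_0(c)=\max_\pi g(\pi),\qquad V_{k+1}(c)=\max_\pi\ \min\big(\{g(\pi)\}\cup\{\mathsf TV_k(d):d\text{ a toss on }\pi\}\big),$$
where $\pi$ ranges over the runs from $c$. Inductively, each $V_k$ takes finitely many values, so the maxima exist.

For $g=[\psi]$, the equation $V_0[\phi]=0$ says that no run from $\phi$ ends in $\psi$. This is the validity of $\{\phi\}C\{\neg\psi\}$ in the demonic logic of [1].

**Lemma 3.2.** *Let $g$ be definable.*

1. *Each $V_k$ is a definable certificate for $g$, and $V_{k+1}\le V_k$.*
2. *Let $h$ be a certificate for $g$ with $w$ values, and let $a$ be the least probability in $C$, or $1$ if there is none. Then, at every configuration,*
$$V_k\le h+(\max g-\min g)\,(1-a^w)^{\lfloor k/w\rfloor}.$$

*Proof.* (1) The inequality $V_{k+1}(c)\ge b$ says that some run from $c$ ends with $g\ge b$ and has $\mathsf TV_k\ge b$ at all its tosses. The level sets of $\mathsf TV_k$ are definable if those of $V_k$ are, and finite runs can be coded by Gödel's $\beta$-function. So definability follows by induction, the case $k=0$ being similar. Monotonicity follows by induction from $V_1\le V_0$.

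Clearly $V_k=g$ at terminal configurations, and $V_k$ is unchanged by a step that is not a toss. At a toss $c$ with successors $c_i$, splitting off the first step of a run gives
$$V_0(c)=\max_iV_0(c_i),\qquad V_{k+1}(c)=\min\big(\max_iV_{k+1}(c_i),\ \mathsf TV_k(c)\big).$$
Together with monotonicity, this yields $V_k\ge\mathsf TV_k$.

(2) If $h$ attains its minimum at a nonterminal configuration, it attains it at every successor. Following a run, we see that $h\ge\min g$.

Prover uses the following strategy. She accepts if $h$ never increases along the proposed run, or if she has no challenge left. Otherwise she challenges the configuration $d$ from which the first increase occurs. This is a toss, because $h\ge\mathsf Th$.

Let $c_j$ be the configuration after $j$ challenges. If $d$ is challenged next, then $\mathsf Th(d)\le h(d)\le h(c_j)$. So $h(c_j)$ is a supermartingale. Some successor of $d$ has a value above $h(d)$, so another has a value below it. Thus each challenge gives $h(c_{j+1})<h(c_j)$ with conditional probability at least $a$.

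The value cannot fall $w$ times in a row. Given any history, the probability that $w$ further challenges take place is therefore at most $1-a^w$. Hence all $k$ challenges are used with probability at most $(1-a^w)^{\lfloor k/w\rfloor}$.

If Prover accepts after $j<k$ challenges, she pays at most $h(c_j)$. Otherwise she pays at most $h(c_k)+\max g-\min g$. Taking expectations proves the bound. ∎

The error in (2) does not depend on the configuration. This uniformity gives the main theorem.

### 3.2 The Characterization

For a vector $x\in\Delta_m$ of input masses, define the set of outputs that Prover cannot exclude:
$$\mathcal O(x)=\Big\{y\in\Delta_q:\ \langle y,g\rangle\le\sum_ix_i\lim_{k\to\infty}V^g_k[\alpha_i]\ \text{ for all }g\in\mathbb R^q\Big\}.$$

**Theorem 3.3.** *Let $C$ be lossless, and consider triples without free variables.*

1. *For satisfiable $\phi$, we have $\vdash\{\mathbb P(\phi)=1\}\,C\,\{\mathbb P(\psi)<p\}$ if and only if $V_k^{[\psi]}[\phi]<p$ for some $k$.*
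2. *If $\vdash\{\Phi\}C\{\Psi\}$, then $\mathcal O(x)\subseteq|\Psi|$ for every $x\in|\Phi|$. The converse holds when $\Phi$ is closed and $\Psi$ is open.*

*Proof.* By Lemma 3.2, the $V_k^g$ are definable certificates, and $\lim_kV^g_k[\alpha]\le h[\alpha]$ for every certificate $h$ for $g$. Part (1) now follows from Corollary 2.9. The first half of (2) follows from Theorem 2.8, since each $y\in\mathcal O(x)$ satisfies all the inequalities there.

For the converse, the set $F=|\Phi|\times(\Delta_q\setminus|\Psi|)$ is compact. Each $(x,y)\in F$ has $y\notin\mathcal O(x)$, so there are $g$ and $k$ with
$$\langle y,g\rangle>\sum_ix_iV^g_k[\alpha_i].$$
This condition is open in $(x,y)$. Finitely many pairs $(g,k)$ therefore cover $F$, and Theorem 2.8 applies to their certificates $V_k^g$. ∎

In particular, the infimum of the derivable upper bounds on $\mathbb P(\psi)$ is
$$v(\phi,C,\psi)=\lim_{k\to\infty}\ \max_{S\models\phi}V_k^{[\psi]}(C,S).$$

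### 3.3 Consequences

Let $f(S)$ be the true probability that $C$ ends in $\psi$ from $S$.

**Corollary 3.4.** *Let $\varepsilon_k$ be the supremum, over $S\models\phi$, of the probability that $C$ makes more than $k$ tosses. If $\varepsilon_k\to0$, then $v(\phi,C,\psi)=\sup_{S\models\phi}f(S)$. This applies in particular when $\phi$ defines a finite set.*

*Proof.* Let Prover challenge the first toss of every proposal, as long as she can. Play follows an honest execution unless that execution makes more than $k$ tosses. So $f(S)\le V_k(C,S)\le f(S)+\varepsilon_k$. ∎

Thus the best true bound is $\sup_S\lim_kV_k$, while the infimum of the derivable bounds is $\lim_k\sup_SV_k$. The two can be far apart.

**Corollary 3.5.** *Let $C$ and $C'$ be lossless commands that differ only in their positive probabilities. Under the precondition $\mathbb P(\phi)=1$, some bound $\mathbb P(\psi)\le p$ with $p<1$ is derivable for $C$ if and only if some such bound is derivable for $C'$.*

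*Proof.* We have $V_0(c)<1$ exactly when no run from $c$ ends in $\psi$. We have $V_{k+1}(c)<1$ exactly when every run from $c$ that ends in $\psi$ contains a toss with a successor at which $V_k<1$. This recursion does not mention the probabilities. Since $V_k$ takes finitely many values, Theorem 3.3(1) gives the claim. ∎

**Example 3.6 (Law of large numbers).** Let $\mathit{Toss}$ be
$$\texttt{while }N>0\texttt{ do }\big(Z\sim\{\tfrac12:0,\tfrac12:1\};\ X\leftarrow X+Z;\ N\leftarrow N-1\big).$$
Let $\phi$ be $X=0\wedge N=M\wedge M\ge n_0$, with $n_0\geq1$, and let $\psi$ be $4X\le M$. By Hoeffding's inequality [15], the probability of $\psi$ is at most $e^{-n_0/8}$.

Demon always proposes zeros for all remaining tosses. Then the final value of $X$ is at most $k$, so he wins surely when $M\ge4k$. Hence $v=1$. However large $n_0$ is, **no bound $\mathbb P(\psi)\le p$ with $p<1$ is derivable.**

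**Example 3.7 (Parity).** Keep $\mathit{Toss}$ and $\phi$, and let $\psi$ say that $X$ is odd. Prover challenges the last toss, so $V_1[\phi]=\frac12$. The exact bound $\mathbb P(\psi)\le\frac12$ is derivable, although the number of tosses is unbounded.

**Example 3.8 (Union bound).** Let two nested counting loops draw $G$ strings of $M$ fair bits, and set a flag if some string is all zeros. Under the precondition $100\,G\le2^M$, the flag is set with probability at most $1/100$. Demon always proposes zeros. Each challenge spoils at most one string, so he wins when $G>k$. Again no bound below 1 is derivable.

**Example 3.9 (Openness is needed).** From a single initial state, toss a fair coin until it shows 1. If this takes $j$ tosses, toss $j$ more coins, and let $\psi$ say that all of these show 1. The probability of $\psi$ is $\sum_{j\ge1}4^{-j}=\frac13$, and $v=\frac13$ by Corollary 3.4.

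Suppose that a certificate $h$ has initial value at most $\frac13$. Subtracting the true probability of $\psi$ from $h$ gives a nonnegative supermartingale that starts at 0. It vanishes at every reachable configuration, so $h$ takes every value $2^{-j}$, which is impossible. By Corollary 2.9, $\mathbb P(\psi)\le\frac13$ is not derivable, although every larger bound is.

## 4 The Width of Proofs

For a fixed number of tosses, Corollary 3.4 says that the law of large numbers has a proof. We now measure how wide its assertions must be. We also allow a different assertion at each iteration, as the loop rules of [5] do.

Let $\mathit{Step}$ execute the body of $\mathit{Toss}$ if $N>0$, and `skip` otherwise. Put
$$\Phi_n=\big(\mathbb P(X=0\wedge N=n)=1\big),\qquad\Psi_n=\big(\mathbb P(4X\le n)\le\tfrac12\big).$$

**Definition 4.1 (Annotations).** An *annotation* is a sequence $\Theta_0,\dots,\Theta_n$ of assertions without free variables such that
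$$\models\Phi_n\to\Theta_0,\qquad\models\{\Theta_t\}\mathit{Step}\{\Theta_{t+1}\}\ \ (t<n),\qquad\models\big(\Theta_n\wedge\mathbb P(N>0)=0\big)\to\Psi_n .$$
It is *stationary* if all $\Theta_t$ are equal. Its width is the largest width of a $\Theta_t$.

The assertions need not be closed, and they may depend arbitrarily on $n$ and $t$.

**Theorem 4.2.** *Let $n\ge12$.*

1. *The least width of a stationary annotation lies between $n/4-1$ and $4n+1$.*
2. *The least width of an annotation lies between $\frac14\log_2n$ and $\log_3(4n+4)+4$.*

*Proof.* Let $g=[4X\le n]$, and fix a state $S_0$ with $X=0$ and $N=n$.

*Upper bound in (1).* Put $h=g$ on states with $N\le0$. For $N>0$, let $h$ be the average of its values at the two successors under $\mathit{Step}$, rounded up to a multiple of $1/(4n)$. This function is computable and has at most $4n+1$ values. On states with $X=0$ and $N=n$ it is at most $e^{-n/8}+\frac14\le\frac12$. Take $\Theta=(\mathbb Eh\le\frac12)$.

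*Lower bound in (1).* Let $\Theta$ be a stationary annotation of width $w$. Apply Lemma 2.6 to the chain $\mathit{Step}$ on $\mathbb S$, with terminal set $N\le0$. For the partition, split the cells of $\Theta$ into terminal and nonterminal parts, and split the terminal parts by $g$. We obtain a proper selection whose payoff $u$ has at most $w+2$ values.

Start with the point mass at $S_0$. Repeatedly move the nonterminal mass to the selected states and apply $\mathit{Step}$. Both operations preserve $\Theta$, and the terminal mass with $g=1$ tends to $u(S_0)$. At any stage the support is finite, so finitely many further applications of $\mathit{Step}$ make all mass terminal. Then $\Psi_n$ holds. Hence $u(S_0)\le\frac12$.

Now execute the loop from $S_0$, choosing $Z=0$ whenever this does not increase $u$. Otherwise choose $Z=1$, which strictly decreases $u$. The execution ends with $g=u\le\frac12$, so $4X>n$. But $u$ decreases at most $w+1$ times, so $X\le w+1$. Therefore $w>n/4-1$.

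*Upper bound in (2).* Put $\eta=1/(4n+4)$. On states with $N=n-t$, define
$$f_t=\min\big(1,\ (2/3)^{n-t}\,3^{\,n/4-X}\big),\qquad h_t=\max(f_t,\eta)+(n-t)\eta,$$
and put $h_t=0$ elsewhere. For $t<n$, the average of $f_{t+1}$ over the two successors is at most $f_t$. So the average of $h_{t+1}$ is at most $f_t+(n-t)\eta\le h_t$.

Also $h_n\ge g$ when $N=0$. On initial states, $h_0\le(2\cdot3^{-3/4})^n+\frac14\le\frac12$. Hence
$$\Theta_t=\big(\mathbb P(N=n-t)=1\ \wedge\ \mathbb Eh_t\le\tfrac12\big)$$
is an annotation. The values of $f_t$ strictly between $\eta$ and 1 form a geometric progression with ratio 3. So $\Theta_t$ has at most $\log_3(1/\eta)+4$ cells.

*Lower bound in (2).* Take an annotation of width $w$. Let $Q_t$ be the set of states with $N=n-t$. We define $u_t:Q_t\to[0,1]$ backwards:

- $u_n(S)$ is the maximum of $g$ over the states of $Q_n$ in the same $\Theta_n$-cell as $S$.
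- $u_t(S)$ is the maximum, over the states $S'\in Q_t$ in the same $\Theta_t$-cell as $S$, of the average of $u_{t+1}$ at the two successors of $S'$.

Each $u_t$ has at most $w$ values. Start at $S_0$. At each time $t$, move all mass to maximizing states, and apply $\mathit{Step}$ if $t<n$. The final distribution satisfies $\Theta_n$ and has $N=0$, and its expected value of $g$ is $u_0(S_0)$. Hence $u_0(S_0)\le\frac12$.

Let $\ell=\lfloor n/4\rfloor+1$. For $0\le j\le\ell$, put
$$G_t(j)=1-\min\{u_t(S):S\in Q_t,\ S(X)\le j\}.$$
Then $G_t$ is nondecreasing, has at most $w$ values, and $G_0(0)\ge\frac12$. For $j<\ell$ and $t<n$,
$$G_n(j)=0,\qquad G_t(j)\le\tfrac12\big(G_{t+1}(j)+G_{t+1}(j+1)\big).$$
Let $b_j$ count the times $t\in\{1,\dots,n\}$ at which $G_t(j)<G_t(j+1)$. Then $\sum_{j<\ell}b_j\le n(w-1)$.

Put $H_j=\max_tG_t(j)$. Follow the difference $H_{j+1}-G_t(j)$ as $t$ decreases from $n$. It starts at $H_{j+1}$. It loses at most half its value at each of the $b_j$ counted times, and does not decrease at the others. Therefore $H_j\le(1-2^{-b_j})H_{j+1}$. By convexity and $\ell>n/4$,
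$$\tfrac12\le H_0\le\exp\Big(-\sum_{j<\ell}2^{-b_j}\Big)\le\exp\big(-\ell\,2^{-n(w-1)/\ell}\big)\le\exp\Big(-\frac n4\,16^{-(w-1)}\Big).$$
Thus $16^w>4n$, and $w>\frac14\log_2n$. ∎

An assertion with $s$ probability terms has width at most $2^s$. So no single finite template yields annotations for all $n$, even if its constants and deterministic formulas may vary with $n$ and $t$.

## 5 Conclusions and Future Work

For lossless programs, we have determined what the compositional rules of satisfaction-based PHL prove with finite assertions. A derivation amounts to finitely many supermartingales with finitely many values. For closed preconditions and open postconditions, its power is exactly that of challenging boundedly many tosses in a run chosen by an adversary. This suffices for parity arguments and for strict bounds from a single input. It does not suffice for the law of large numbers or for the union bound of Example 3.8.

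Two extensions remain open. The first concerns programs that may diverge, where the game must specify when Demon can propose an infinite run. The second concerns invariants indexed by the iteration number. Theorem 4.2 shows that bounded width still fails there for the law of large numbers, but we have no game characterizing everything such invariants prove.
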